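\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb D}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\M}{\mathcal M}
\newcommand{\Fs}{F_\star}

\begin{document}
\title{An Approximate Separation Principle for Output Feedback MPC with Adaptive Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Output feedback tube model predictive control (MPC), adaptive or not, runs a linear observer and treats its error as an arbitrary signal in an invariant set. The loss caused by this step is quantified against all causal controllers, including nonlinear and actively probing ones. The plant has $n$ states, of which $h$ are unmeasured, and its unknown parameters multiply measured signals, as in the observable canonical form. The disturbance may have acted undetected before the initial time. It lies in a convex set within a factor $\delta$ of a centred ellipsoid, where $\delta\le\sqrt n$ for symmetric sets. One Kalman observer matrix, computed without the unknown parameters, is shown to reduce the largest tolerable disturbance by a factor of at most $1+2\delta(2h+1)^2$, for every parameter set and all state and input constraints. The quadratic order is optimal: in a single-output polytopic problem with $\delta\le2$, every observer matrix loses a factor of at least $(n-1)^2/240$. For a known stabilizable plant starting at rest, with symmetric convex sets, the tubes built from the Kalman and LQR gains are within a factor polynomial in the dimensions of the best strictly causal controller. A loss linear in $n$ is unavoidable even for known plants.
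\end{abstract}

\begin{IEEEkeywords}
Model predictive control, Output feedback, Adaptive observers, Separation principle, Constrained control
\end{IEEEkeywords}

\section{Introduction}

When only outputs are measured, exact control under hard constraints must work with the set of all states and parameters that are compatible with the data \cite{bertsekas,shamma,artstein}. This set is hard to propagate and harder to plan with. Tube MPC therefore separates estimation from control \cite{mayne}. A linear observer is run, its error is enclosed in an invariant set, and the constraints are tightened by that set. The observer correction is then treated as a bounded disturbance in a state feedback problem.

Dey and Bhasin \cite{dey} use this architecture for plants with unknown parameters, by means of Kreisselmeier's adaptive observer \cite{kreisselmeier}. A Schur matrix $F$, which the user fixes before the plant is known, determines both the tubes and the set membership test for the parameters. As in \cite{mayne}, the guarantees start from the assumption that the resulting sets fit inside the constraints. This leaves a basic question open. If they do not fit, is the problem infeasible, was $F$ badly chosen, or is the separation itself at fault?

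The conservatism of the separated design is well recognized, and it can be reduced by bounding the estimation and control errors jointly \cite{kogel}. Recent analyses of output feedback and adaptive MPC give sufficient conditions for feasibility or stability \cite{unified,kohler}. For energy-bounded disturbances and finitely many models, an exact reduction by observers is available \cite{kjellqvist}, and energy gains of least-squares estimators are bounded in \cite{hassibi}. For amplitude-bounded disturbances, the optimal adaptive peak is known in a scalar problem \cite{ho}. To the best of our knowledge, no earlier result bounds the loss of the separated design relative to arbitrary controllers in terms of the dimensions alone, even for a known plant.

In this paper, such a bound is proved and its order is shown to be optimal. Two facts drive it. First, for the model class of \cite{dey}, the error dynamics of the Kalman predictor do not depend on the unknown parameters, so the predictor is a legitimate choice of $F$. Second, every bounded innovation sequence of this predictor is produced by an actual disturbance of comparable size. That disturbance depends on future innovations, which is harmless, because a safe controller must cope with every disturbance sequence.

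The main results are the following.
\begin{itemize}
\item With the Kalman matrix, separation costs a factor $O(\delta(h+1)^2)$ in disturbance tolerance (Theorem~\ref{th:main}). Here $h$ is the number of unmeasured states, $\delta$ is the distance of the disturbance set from a centred ellipsoid, and the disturbance may have acted undetected before the initial time. The factor does not depend on the plant, the parameter set or the constraints.
\item For a known stabilizable plant starting at rest, with compact convex constraints, two Riccati equations give tubes with a similar guarantee against all strictly causal controllers (Theorem~\ref{th:lqg}).
\item With stationary error sets, every $F$ loses $\Omega(n^2)$ on some polytopic adaptive problem with $\delta\le2$ (Theorem~\ref{th:low}), and $\Omega(n)$ on some known plant (Theorem~\ref{th:known}).
\end{itemize}

The proofs use two classical tools. One is the innovations and smoothing calculus of the Kalman filter \cite{kailath}. The other is the Hankel estimate of the peak gain by Boyd and Doyle \cite{boyd}, whose sharpness example also suggested the widely separated zeros behind Theorem~\ref{th:low}. The required forms of both are proved below.

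\textit{Notations:} $\oplus$ is the Minkowski sum. $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. For $W\succ0$, let $\mathbb E_W\triangleq\{W^{1/2}w:\|w\|\le1\}$. For a compact convex $\mathbb P\subset\mathbb R^n$ with the origin in its interior, $\delta(\mathbb P)$ is the least $\delta$ such that $\mathbb E_W\subseteq\mathbb P\subseteq\delta\mathbb E_W$ for some $W\succ0$. By John's theorem \cite{john}, $\delta(\mathbb P)\le\sqrt n$ if $\mathbb P=-\mathbb P$. For a series $\varphi(z)$, $[z^j]\varphi$ is its $j$-th coefficient and $\|\varphi\|_1$ is the sum of the absolute values of its coefficients.

\section{Problem Statement}

The plant is
\begin{gather}
x_{t+1}=Ax_t+Bu_t+d_t,\qquad y_t=Cx_t,\label{plant}\\
A=S+\mathcal AC,\qquad C=\begin{bmatrix}I_q&0\end{bmatrix},\nonumber
\end{gather}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $h\triangleq n-q$. The matrix $S$ is known and Schur. In \cite{dey} it is the shift, $(Sx)^{(i)}=x^{(i+q)}$ for $i\le h$ and $(Sx)^{(i)}=0$ otherwise. The unknown $\psi=[A\;\;B]$ lies in a given set $\Psi$, and $\X_0$ is a given set of initial states. The constraints are
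\begin{equation}\label{cons}
x_t\in\X,\qquad u_t\in\U\qquad\forall t\ge0 .
\end{equation}
The disturbance set $\D$ is compact and convex, with the origin in its interior. Unless stated otherwise, $\Psi$, $\X_0$, $\X$ and $\U$ are arbitrary.

\subsection{The exact model}

Let $\mathbb N(\D)$ be the set of endpoints $\xi_0$ of bounded sequences $(\xi_s)_{s\le0}$ with
\begin{equation}\label{null}
\xi_{s+1}-S\xi_s\in\D,\qquad C\xi_s=0\qquad\forall s<0 .
\end{equation}
These are the states that the plant may be in after zero inputs and zero outputs at all negative times. The set does not depend on $\psi$.

The \emph{exact model} $\M(\D)$ consists of the trajectories of \eqref{plant} with $\psi\in\Psi$, $x_0\in\X_0\oplus\mathbb N(\D)$ and $d_t\in\D$.

\subsection{The observer model}

A matrix $F=S+\mathcal FC$ is called \emph{admissible} if it is Schur. Its minimal invariant set is $\D_F\triangleq\bigoplus_{k\ge0}F^k\D$. The \emph{observer model} $\M_F(\D)$ consists of the trajectories of
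\begin{subequations}\label{obs}
\begin{align}
\hat x_{t+1}&=F\hat x_t+(\mathcal A-\mathcal F)y_t+Bu_t\label{obsa}\\
&=A\hat x_t+Bu_t+(A-F)\tilde x_t,\label{obsb}\\
x_t&=\hat x_t+\tilde x_t,\qquad y_t=Cx_t,
\end{align}
\end{subequations}
with $\psi\in\Psi$, $\hat x_0\in\X_0$ and an \emph{arbitrary} sequence $\tilde x_t\in\D_F$.

For a known plant, this is the model on which the tube MPC of \cite{mayne} is designed. For an unknown plant, \eqref{obsa} gives $\hat x_t=M_tp+F^t\hat x_0$, where $p$ lists the entries of $\mathcal A-\mathcal F$ and $B$, and
\[
M_{t+1}=FM_t+\begin{bmatrix}I_n\otimes y_t^\top&I_n\otimes u_t^\top\end{bmatrix},\qquad M_0=0 .
\]
The non-falsified set $\Xi_t$ consists of the pairs $(p,\hat x_0)$ that are allowed by $\Psi$ and $\X_0$ and satisfy
\[
y_s-C(M_sp+F^s\hat x_0)\in C\D_F,\qquad 0\le s\le t .
\]
These are the filter and the set membership test of \cite{dey}, with the finite sums $\bigoplus_{k<t}F^k\D$ replaced by their limit.

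\subsection{Objective}

A controller is any sequence of maps $(y_0,\dots,y_t)\mapsto u_t$. It is \emph{strictly causal} if $u_t$ does not depend on $y_t$. It is \emph{safe} for a model if all closed-loop trajectories of that model satisfy \eqref{cons}. With $\sup\emptyset=0$, define
\begin{align*}
\gamma^*&\triangleq\sup\{\gamma>0:\text{some controller is safe for }\M(\gamma\D)\},\\
\gamma_F&\triangleq\sup\{\gamma>0:\text{some controller is safe for }\M_F(\gamma\D)\}.
\end{align*}
Thus $\gamma^*$ is the true disturbance tolerance. The number $\gamma_F$ is the most that can be certified from the observer model, whatever horizon, tube parameterization or probing strategy is used. The objective is to determine how large $\gamma^*/\gamma_F$ can be when $F$ is well chosen.

\section{A Plant-Independent Observer}

\subsection{Choice of the observer matrix}

Let $\delta\triangleq\delta(\D)$, and choose $W$ with $\mathbb E_W\subseteq\D\subseteq\delta\mathbb E_W$. Consider the Riccati equation and the matrix
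\begin{gather}
\Sigma=S(\Sigma-\Sigma C^\top V^{-1}C\Sigma)S^\top+W,\quad V\triangleq C\Sigma C^\top,\label{ric}\\
\Fs\triangleq S(I-\Sigma C^\top V^{-1}C).\nonumber
\end{gather}
Since $C(I-\Sigma C^\top V^{-1}C)=0$, neither changes if $S$ is replaced by $A$. Hence $\Fs$ is the Kalman error matrix of every plant in $\Psi$ at once. It is also unchanged when $\D$ is scaled.

\begin{lemma}\label{lem:beta}
(a) Equation \eqref{ric} has a solution with $W\preceq\Sigma\preceq\sum_{k\ge0}S^kW(S^\top)^k$. The matrix $F=\Fs$ is admissible and
\begin{equation}\label{ids}
\Sigma=F\Sigma F^\top+W,\qquad F\Sigma C^\top=0 .
\end{equation}
(b) Let $F$, $C$ and $\Sigma,W\succ0$ be any matrices that satisfy \eqref{ids}, where $C$ has full row rank and a kernel of dimension $h$. Put $V=C\Sigma C^\top$, $\Theta_k\triangleq V^{-1/2}CF^kW^{1/2}$ and $\tau\triangleq\lambda_{\max}(W^{-1}\Sigma)$. Then
\[
\beta\triangleq\sum_{k\ge0}\|\Theta_k\|\le\min\Big\{2h+1,\;2+\sqrt{h(1+2\ln(2\tau))}\Big\}.
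\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:beta}. \end{proof}

\subsection{Approximate separation}

Fix data $y_0,\dots,y_t$ and $u_0,\dots,u_{t-1}$. For a model $\M$, let $\mathcal I_t(\M)$ be the set of pairs $(\psi,x_t)$ over all trajectories of $\M$ with these data.

\begin{theo}\label{th:main}
Let $\kappa\triangleq1+2\delta\beta^2$, with $\beta$ computed for $\Fs$, so that
\[
\kappa\le1+2\delta(2h+1)^2 .
\]
Then, for every $\Psi$ and $\X_0$, all data and all $t$,
\begin{equation}\label{sand}
\mathcal I_t(\M(\D))\subseteq\mathcal I_t(\M_{\Fs}(\D))\subseteq\mathcal I_t(\M(\kappa\D)).
\end{equation}
Moreover, for all $\X$ and $\U$, every controller that is safe for $\M(\kappa\D)$ is safe for $\M_{\Fs}(\D)$, and
\[
\gamma_{\Fs}\le\gamma^*\le\kappa\,\gamma_{\Fs}.
\]
\end{theo}

\begin{coro}\label{cor:stat}
If some controller is safe for $\M(\kappa\D)$, then there is a controller that is safe for $\M(\D)$ and whose input depends only on $(t,y_t,M_t,\Xi_t)$, computed with $\Fs$.
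\end{coro}
\begin{proof} Both statements are proved in Appendix~\ref{app:main}. \end{proof}

In words, the adaptive observer retains all the information that is relevant to constraint satisfaction, up to the factor $\kappa$. The set $\Psi$ need not be small or convex, and no common gain or excitation is assumed. Conversely, if no controller is safe for $\M_{\Fs}(\D)$, then no controller of any kind tolerates $\kappa\D$.

\begin{remark}
When $S$ is the shift, Lemma~\ref{lem:beta}(a) gives $\tau\le n\,\mathrm{cond}(W)$, where $\mathrm{cond}$ is the spectral condition number. Therefore also
\[
\kappa=O\big(\delta\,(h+1)\log(2n\,\mathrm{cond}(W))\big).
\]
For bounded $\delta$, a loss of order $n^2$ thus requires an exponentially thin disturbance set.
\end{remark}

\begin{remark}
Every known plant with $(A,C)$ detectable has the form \eqref{plant}. Bounded measurement noise is covered by adjoining the noisy output to the state. The finite sums used in \cite{dey} are subsets of $\D_F$, so the second inclusion in \eqref{sand} applies to them as well.
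\end{remark}

\section{Tubes from Two Riccati Equations}

Theorem~\ref{th:main} allows the best possible controller for the observer model. Tube MPC commonly uses a linear gain $K$, with $A+BK$ Schur, and requires
\begin{equation}\label{tube}
\begin{gathered}
\mathbb G\oplus\D_F\subseteq\X,\qquad K\mathbb G\subseteq\U,\\
\mathbb G\triangleq\bigoplus_{k\ge0}(A+BK)^k(A-F)\D_F .
\end{gathered}
\end{equation}
These are the steady-state tube conditions behind \cite{mayne} and \cite[Assumptions~2--4]{dey}. For a known plant with $\X_0=\{0\}$, they make $u_t=K\hat x_t$ safe for $\M_F(\D)$.

Let $\X$ and $\U$ be compact and convex, with the origin in their interiors. Choose $Q,R\succ0$ such that
\[
\mathbb E_{Q^{-1}}\subseteq\X\subseteq\delta(\X)\mathbb E_{Q^{-1}},\quad
\mathbb E_{R^{-1}}\subseteq\U\subseteq\delta(\U)\mathbb E_{R^{-1}} .
\]
For a stabilizable pair $(A,B)$, let $P$ be the stabilizing solution of the LQR Riccati equation with these weights, and let $K=-(R+B^\top PB)^{-1}B^\top PA$.

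\begin{theo}\label{th:lqg}
Let $\Psi=\{[A\;\;B]\}$ with $(A,B)$ stabilizable, let $\X_0=\{0\}$, and let $\X$, $\U$ and $K$ be as above. Put
\[
\kappa'\triangleq1+(2n+1)^2\sqrt{\delta(\X)^2+\delta(\U)^2}.
\]
If some strictly causal controller is safe for $\M(\kappa\kappa'\D)$, then \eqref{tube} holds with $F=\Fs$. For symmetric $\D$, $\X$ and $\U$, the factor is $\kappa\kappa'=O\big((h+1)^2n^{5/2}\sqrt{n+m}\big)$.
\end{theo}
\begin{proof} See Appendix~\ref{app:lqg}. \end{proof}

The factor involves no norm of $A$ or $B$, no stability margin, and no measure of controllability or observability. Strictly causal controllers are the matching benchmark, because $\hat x_t$ uses outputs up to time $t-1$ only.

\begin{remark}
In an adaptive scheme, $\Fs$, $Q$ and $R$ are fixed once and only $K$ follows the estimate $\hat\psi$. Suppose that the mismatch $(\psi-\hat\psi)[x^\top\;u^\top]^\top$ lies in $\D$ for all $\psi\in\Psi$ and $(x,u)\in\X\times\U$. The lumped disturbance then lies in $2\D$, and Theorem~\ref{th:lqg} can be applied to $\hat\psi$ and $2\D$.
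\end{remark}

\section{Worst-Case Examples and Discussion}

In this section $q=1$ and $S$ is the shift.

\subsection{A deadbeat observer can be arbitrarily bad}

Let $n=2$, $\mathcal A=[\lambda\;\;0]^\top$ with $0<\lambda<1$, $B=0$, $\X_0=\{0\}$, $\X=[-2,2]^2$, $\U=[-1,1]$ and
\[
\D=\{w[1\;\;{-\lambda}]^\top+e:\ |w|\le1,\ \|e\|_\infty\le(1-\lambda)/2\}.
\]
In the exact model, at all integer times,
\[
y_{t+1}-w_t=\lambda(y_t-w_{t-1})+e^{(1)}_t+e^{(2)}_{t-1}.
\]
Hence $|y_t|\le2$ and $|x^{(2)}_t|\le1$, so $\gamma^*\ge1$. With $F=S$, the observer model reads $y_{t+1}=\lambda y_t+C\tilde x_{t+1}$. A constant error shows that $\gamma_S\le2(1-\lambda)$. The loss is unbounded as $\lambda\to1$, whereas the loss of $\Fs$ is less than $27$.

\subsection{No observer matrix avoids a quadratic loss}

\begin{theo}\label{th:low}
For every $n\ge5$ there is a problem with one output and two inputs such that $\gamma^*\ge1$ and
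\[
\gamma_F\le\frac{240}{(n-1)^2}\qquad\text{for every admissible }F.
\]
In this problem $\Psi$ and $\X_0$ are convex polytopes, and all plants in $\Psi$ are stable. The sets $\D$, $\X$ and $\U$ are symmetric polytopes with the origin in their interiors, and $\delta(\D)\le2$.
\end{theo}
\begin{proof} See Appendix~\ref{app:low}. \end{proof}

Together with Theorem~\ref{th:main}, this shows that the worst-case price of separation over problems of order $n$ with $\delta(\D)\le2$ is $\Theta(n^2)$. The order is the same whether $F$ is tuned to the whole problem or computed from $\D$ alone.

The mechanism is as follows. The disturbance acts on $n-1$ widely separated time scales, and a filter $F$ gives them weights $b_k$. The width of its error set is at least of order $\sum b_k$. A disturbance of relative size $\sum1/b_k$ can hide inside that set, and the product of the two sums is at least $(n-1)^2$. The constraints are arranged so that one parameter has to be learned before a deadline. The exact data reveal this parameter, but the observer model does not.

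\subsection{A linear loss for a known plant}

\begin{theo}\label{th:known}
Let $n\ge2$, $\mathcal A=[0\;\cdots\;0\;\;2]^\top$, $B=I_n$ and $\X_0=\{0\}$. Let $\D$ be the unit $\ell_1$ ball, $\U=4\D$, and $\X$ a sufficiently large box. Then a strictly causal linear controller is safe for $\M(\D)$, while $\gamma_F\le16/n$ for every admissible $F$.
\end{theo}
\begin{proof} See Appendix~\ref{app:known}. \end{proof}

In particular, no choice of $F$ and $K$ makes the factor in Theorem~\ref{th:lqg} independent of the dimension.

\subsection{Limits of the results}

Over all symmetric polytopes $\D$, the worst-case price is located only between the orders $n^2$ and $n^{5/2}$. For known plants it is located between $n$ and $n^{5/2}$, and the exponent in Theorem~\ref{th:lqg} is not claimed to be sharp. The lower bounds concern the stationary set $\D_F$, not the smaller sets available during an initial transient. Finally, Theorem~\ref{th:main} bounds the loss due to the observer. It does not provide a tractable optimal controller for a large set $\Psi$.

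\section{Conclusion}

Under hard constraints, estimation and control can be separated at a cost that depends only on the number of unmeasured states and on the distance of the disturbance set from an ellipsoid. In the observable canonical form this remains true under arbitrary parametric uncertainty, because one Kalman matrix serves all plants. For nearly ellipsoidal disturbance sets, the worst-case cost is exactly quadratic in the order of the plant. The exact exponents for general polytopes and for known plants remain to be determined.

\appendices

\section{Proof of Lemma \ref{lem:beta}}\label{app:beta}

(a) Let $\mathcal R(\Sigma)$ denote the right-hand side of \eqref{ric}. For $\Sigma\succ0$ and any $\mathcal F$, completing the square gives
\[
(S+\mathcal FC)\Sigma(S+\mathcal FC)^\top+W=\mathcal R(\Sigma)+ZVZ^\top,
\]
where $Z=\mathcal F+S\Sigma C^\top V^{-1}$. Thus $\mathcal R$ is a minimum of monotone maps. It is therefore monotone, and $W\preceq\mathcal R(\Sigma)\preceq S\Sigma S^\top+W$. Its iterates from $W$ increase and are bounded by $\sum_kS^kW(S^\top)^k$, so they converge to a solution.

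The choice $Z=0$ gives $F=\Fs$ and the first identity in \eqref{ids}. Since $W\succ0$, this identity shows that $\Fs$ is Schur. The second identity is immediate.

(b) Put
\[
T=\Sigma^{-1/2}F\Sigma^{1/2},\quad G=\Sigma^{-1/2}W^{1/2},\quad c=V^{-1/2}C\Sigma^{1/2}.
\]
Then $\Theta_k=cT^kG$, $TT^\top+GG^\top=I$, $cc^\top=I$ and $Tc^\top=0$. In particular $T$ is Schur and $\sum_jT^jGG^\top(T^\top)^j=I$.

The matrix $J=I-c^\top c$ is an orthogonal projection of rank $h$, and $T=TJ$. As $\|T\|\le1$, it follows that $T^\top T\preceq J$, that is, $c^\top c\preceq I-T^\top T$. Telescoping gives $\sum_i(T^\top)^ic^\top cT^i\preceq I$. Hence
\[
\sum_{i\ge1}\|cT^i\|_{\rm F}^2=\sum_{i\ge1}\|cT^iJ\|_{\rm F}^2\le h,\qquad\sum_{j\ge0}\|JT^jG\|_{\rm F}^2=h .
\]
For $k\ge1$ write $\Theta_k=(cT^i)(JT^jG)$ with $i=\lceil k/2\rceil$ and $j=\lfloor k/2\rfloor$. Each $i$ and each $j$ occurs at most twice, so the Cauchy--Schwarz inequality gives $\sum_{k\ge1}\|\Theta_k\|\le2h$. Since $\|\Theta_0\|\le1$, the first bound follows.

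For the second bound, note that
\[
\sum_{k\ge1}k\|\Theta_k\|_{\rm F}^2=\sum_{i\ge1}\sum_{j\ge0}\|cT^iT^jG\|_{\rm F}^2=\sum_{i\ge1}\|cT^i\|_{\rm F}^2\le h .
\]
With $N=\lfloor4\tau^2\rfloor$, this yields $\sum_{k=1}^N\|\Theta_k\|\le\sqrt{h(1+\ln N)}$. Moreover $\|T\|^2=1-1/\tau$, so $\sum_{k>N}\|\Theta_k\|\le2\tau e^{-2\tau}\le1$. \hfill$\square$

\section{Proofs of Theorem \ref{th:main} and Corollary \ref{cor:stat}}\label{app:main}

\emph{First inclusion.} This part holds for every admissible $F$. A sequence as in \eqref{null} satisfies $\xi_{s+1}-F\xi_s\in\D$ and is bounded, so $\mathbb N(\D)\subseteq\D_F$. Given a trajectory of $\M(\D)$, write $x_0=\hat x_0+\tilde x_0$ with $\hat x_0\in\X_0$ and $\tilde x_0\in\mathbb N(\D)$, and run \eqref{obsa}. Then $\tilde x_{t+1}=F\tilde x_t+d_t$ stays in $\D_F$. The trajectory therefore belongs to $\M_F(\D)$.

\emph{Second inclusion.} Let $F=\Fs$, and take a trajectory of $\M_F(\D)$ up to time $t$. Set $\tilde x_s=0$ for $s<0$. Since $\tilde x_t\in\D_F$, there are $d^0_s\in\D$, $-\infty<s<t$, such that the sequence
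\[
\tilde x^0_s\triangleq\sum_{k\ge0}F^kd^0_{s-1-k}\in\D_F
\]
satisfies $\tilde x_t^0=\tilde x_t$. This sequence ends at the right point but may have the wrong outputs. The outputs are corrected as follows.

For $s\le t$ put $\varepsilon_s=V^{-1/2}C(\tilde x_s-\tilde x_s^0)$, so that $\varepsilon_t=0$. Because $\D\subseteq\delta\mathbb E_W$, every $x\in\D_F$ has $\|V^{-1/2}Cx\|\le\delta\beta$. Thus $\|\varepsilon_s\|\le2\delta\beta$. Define the bounded sequences
\[
\mu_s=\sum_{j=s}^t(F^\top)^{j-s}C^\top V^{-1/2}\varepsilon_j,\qquad\tilde x'_s=\tilde x^0_s+\Sigma\mu_s .
\]
From $\mu_t=0$ and $C\Sigma F^\top=0$,
\begin{equation}\label{same}
\tilde x'_t=\tilde x_t,\qquad C\tilde x'_s=C\tilde x^0_s+V^{1/2}\varepsilon_s=C\tilde x_s .
\end{equation}
For $s<t$, the identities \eqref{ids} give
\[
\Sigma\mu_{s+1}-F\Sigma\mu_s=(\Sigma-F\Sigma F^\top)\mu_{s+1}=W\mu_{s+1}.
\]
Hence $\tilde x'_{s+1}=F\tilde x'_s+d'_s$, where
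\[
d'_s=d^0_s+W^{1/2}\sum_{k=0}^{t-s-1}\Theta_k^\top\varepsilon_{s+1+k}\in\D\oplus2\delta\beta^2\mathbb E_W\subseteq\kappa\D .
\]

For $s<0$, \eqref{same} gives $C\tilde x'_s=0$, and so $F\tilde x_s'=S\tilde x_s'$. Thus $\tilde x'_0\in\mathbb N(\kappa\D)$. For $0\le s\le t$ put $x'_s=\hat x_s+\tilde x'_s$. Then $Cx'_s=y_s$ and $x'_t=x_t$. By \eqref{obsa}, for $0\le s<t$,
\[
x'_{s+1}=Fx'_s+(\mathcal A-\mathcal F)y_s+Bu_s+d'_s=Ax'_s+Bu_s+d'_s .
\]
This is a trajectory of $\M(\kappa\D)$ with the same plant, the same data and the same final state, which proves \eqref{sand}.

\emph{Safety.} If the original trajectory is in closed loop with a controller, so is the new one, and $u_t$ is the same. Safety for $\M(\kappa\D)$ therefore gives \eqref{cons} at time $t$. Applying both inclusions to $\gamma\D$ yields $\gamma_{\Fs}\le\gamma^*\le\kappa\gamma_{\Fs}$.

\emph{Corollary.} By the theorem, some controller is safe for $\M_{\Fs}(\D)$. In that model, the tuple $(t,y_t,M_t,\Xi_t)$ determines the set of possible $x_t$. Together with $u_t$, it also determines the set of possible next tuples. For each tuple reached under the safe controller, select one history that reaches it, and assign to the tuple the input used after that history. By induction, the resulting controller visits only such tuples. It is therefore safe for $\M_{\Fs}(\D)$, and hence for $\M(\D)$. \hfill$\square$

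\section{Proof of Theorem \ref{th:lqg}}\label{app:lqg}

Put $H=R+B^\top PB$, $E=[0\;\;I_m]$, $\bar Q=\mathrm{diag}(Q,R)$ and
\[
\bar A=\begin{bmatrix}I\\K\end{bmatrix}[A\;\;B],\qquad\bar P=\bar Q+[A\;\;B]^\top P[A\;\;B].
\]
Then $E\bar P=H[-K\;\;I]$, and the Riccati equation reads $[I\;\;K^\top]\bar P[I\;\;K^\top]^\top=P$. Consequently
\begin{equation}\label{dual}
\bar P=\bar A^\top\bar P\bar A+\bar Q,\quad\bar A^\top\bar PE^\top=0,\quad E\bar PE^\top=H .
\end{equation}
Lemma~\ref{lem:beta}(b) applies with $(F,\Sigma,W,C)=(\bar A^\top,\bar P,\bar Q,E)$, and $\ker E$ has dimension $n$. So the matrices $\bar\Theta_k=H^{-1/2}E(\bar A^\top)^k\bar Q^{1/2}$ satisfy $\sum_k\|\bar\Theta_k\|\le2n+1$.

By Theorem~\ref{th:main}, the given controller is safe for $\M_F(\kappa'\D)$ with $F=\Fs$. Fix a sequence $\tilde x_s\in\kappa'\D_F$, and let $\zeta_t=[\hat x_t^\top\;u_t^\top]^\top$ in closed loop. By strict causality, $\zeta_t$ depends only on $\tilde x_0,\dots,\tilde x_{t-1}$. Since $\tilde x_t$ is free,
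\begin{equation}\label{safe}
\hat x_t\oplus\kappa'\D_F\subseteq\X,\qquad u_t\in\U .
\end{equation}
In particular $\|\bar Q^{1/2}\zeta_t\|\le\delta'\triangleq\sqrt{\delta(\X)^2+\delta(\U)^2}$.

Consider the deviation from the LQR law,
\[
v_t\triangleq H^{1/2}(u_t-K\hat x_t)=H^{-1/2}E\bar P\zeta_t .
\]
To bound it, let $\zeta'_s$ be the closed-loop trajectory obtained when $\tilde x_s$ is replaced by zero for all $s\ge t$. Then $\zeta'_t=\zeta_t$, and $\|\bar Q^{1/2}\zeta'_s\|\le\delta'$ for all $s$. For $s\ge t$, \eqref{obsb} shows that $\zeta'_{s+1}-\bar A\zeta'_s$ lies in the range of $E^\top$. So \eqref{dual} gives
\[
\bar P\zeta'_s=\bar Q\zeta'_s+\bar A^\top\bar P\zeta'_{s+1}.
\]
As $\bar A$ is Schur and $\zeta'$ is bounded, iteration yields
\[
v_t=\sum_{k\ge0}\bar\Theta_k\bar Q^{1/2}\zeta'_{t+k},\qquad\|v_t\|\le(2n+1)\delta' .
\]

Now let $\zeta_t^K$ be the trajectory of \eqref{obsb} under $u=K\hat x$, with the original sequence $\tilde x_s$, and let $\hat x^K_t$ be its state part. By superposition,
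\[
\bar Q^{1/2}(\zeta_t-\zeta^K_t)=\sum_{k=0}^t\bar\Theta_k^\top v_{t-k},
\]
which has norm at most $(2n+1)^2\delta'=\kappa'-1$. Thus $\zeta^K_t-\zeta_t\in(\kappa'-1)(\X\times\U)$. By \eqref{safe} and convexity,
\[
\hat x^K_t\oplus\kappa'\D_F\subseteq\kappa'\X,\qquad K\hat x^K_t\in\kappa'\U .
\]
As the errors vary, $\hat x_t^K/\kappa'$ ranges over $\bigoplus_{k<t}(A+BK)^k(A-F)\D_F$. Letting $t\to\infty$ proves \eqref{tube}. The bound for symmetric sets follows from John's theorem. \hfill$\square$

\section{Proof of Theorem \ref{th:low}}\label{app:low}

\subsection{Polynomial notation}

Identify $x\in\mathbb R^n$ with $x(z)=\sum_ix^{(i)}z^{i-1}$, so that $Cx=x(0)$. Put
\[
a=1-z\mathcal A(z),\qquad b=zB(z),\qquad f=1-z\mathcal F(z),
\]
where $b$ is a row with one polynomial per input. A plant is then any pair $(a,b)$ of degree at most $n$ with $a(0)=1$ and $b(0)=0$. The matrix $F$ is admissible exactly when $f$ is a product of $n$ factors $1-cz$ with $|c|<1$. With $e_t\triangleq C\tilde x_t$, the two models become
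\begin{align}
zx_{t+1}&=x_t-ay_t+bu_t+zd_t,&y_t&=x_t(0),\label{pex}\\
z\hat x_{t+1}&=\hat x_t-ay_t+bu_t+fe_t,&y_t&=\hat x_t(0)+e_t.\label{pobs}
\end{align}
Signals without a time index denote generating series, such as $y=\sum_ty_tz^t$. Multiplying \eqref{pex} by $z^t$ and summing gives
\begin{equation}\label{io}
ay=bu+x_0+\omega,\qquad\omega\triangleq\sum_{t\ge0}z^{t+1}d_t(z).
\end{equation}
In particular, $\sum_k(CF^kx)z^k=x(z)/f(z)$ for every $x\in\mathbb R^n$.

\subsection{An inequality for all filters}

For $1\le k\le n-1$, let $\lambda_k=1-32^{-k}$ and $J_k=4\cdot32^k$, and let $J_0=0$. Put $g(z)=\prod_k(z-\lambda_k)$. Set $\sigma_j=\operatorname{sign}g'(\lambda_k)$ for $J_{k-1}\le j<J_k$, and $\sigma_j=0$ for $j\ge J_{n-1}$. Quotients by $g$ are expanded as Laurent series on the unit circle. For a polynomial $\varphi$, define
\[
\Lambda(\varphi)\triangleq\sum_{j\ge0}\sigma_j[z^{-j-1}]\frac{\varphi}{g}
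=\sum_k\frac{\varphi(\lambda_k)}{g'(\lambda_k)}\sum_{j\ge0}\sigma_j\lambda_k^j ,
\]
where the second form comes from partial fractions.

\begin{lemma}\label{lem:prod}
For every admissible $f$,
\[
\Lambda(f)\,\|g/f\|_1\ge(n-1)^2/6 .
\]
Moreover, $20\|f\|_1/\Lambda(f)\le L$ for a constant $L$ that depends only on $n$.
\end{lemma}
\begin{proof}
The polynomial $f$ is positive on $[0,1]$. Put
\[
b_k=(1-\lambda_k)\frac{|g'(\lambda_k)|}{f(\lambda_k)}=(1-\lambda_k)\,|(g/f)'(\lambda_k)| .
\]
The weights $(1-\lambda_k)\lambda_k^j$, $j\ge0$, sum to one. Their mass on $J_{k-1}\le j<J_k$ is
\[
\lambda_k^{J_{k-1}}-\lambda_k^{J_k}\ge\tfrac78-e^{-4}\ge\tfrac34 .
\]
Hence $\Lambda(f)\ge\frac12\sum_k1/b_k$.

Next fix $j\ge1$, and put $w_k=j\,32^{-k}$. Then
\[
j(1-\lambda_k)\lambda_k^{j-1}\le\tfrac{32}{31}w_ke^{-w_k}\le\tfrac{32}{31}\min\{w_k,1/w_k\}.
\]
The sum over $k$ is at most $2(32/31)^2<3$. Differentiating the power series of $g/f$ therefore gives $\sum_kb_k\le3\|g/f\|_1$. The first claim now follows from $(\sum b_k)(\sum1/b_k)\ge(n-1)^2$. The second follows from $\|f\|_1\le2^n$, $f(\lambda_1)\ge32^{-n}$ and $\Lambda(f)\ge1/(2b_1)$.
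\end{proof}

\subsection{Construction of the problem}

Define the polytope of polynomials
\[
\Phi=\{\varphi:\deg\varphi\le n,\ \|\varphi\|_1\le L,\ 0\le\Lambda(\varphi)\le20\},
\]
and let $s(\varphi)=\Lambda(\varphi)/20\in[0,1]$.

The series $1/g$ is absolutely summable and has no positive powers. Truncating it gives an integer $N'$ and a polynomial $\Gamma$ of degree at most $N'$ with
\[
\|\Gamma-z^{N'}/g\|_1\le1/\max\{2L,4\|g\|_1\}.
\]
Put $N=N'+n$, and define the probing signal $y^\star=\sum_j\sigma_jz^{n+1+j}$. Then
\begin{equation}\label{test}
\|\Gamma g\|_1\le\tfrac54,\quad\big|[z^N](\Gamma\varphi y^\star)-\Lambda(\varphi)\big|\le\tfrac12\quad\forall\varphi\in\Phi .
\end{equation}

Choose $\alpha\in(0,1)$ so close to $1$ that $\chi_t\triangleq\alpha^t-\alpha^{2t}$ satisfies $|\chi_t|\le1/20$ for $-1\le t\le N$, and $\chi_{t_*}>1/5$ for some integer $t_*$. Note that $0\le\chi_t\le1/4$ for $t\ge0$. Let $a_0=(1-\alpha z)(1-\alpha^2z)$. Since $n\ge5$, there is a linear functional $\ell_0$ on $\mathbb R^n$ with
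\[
\ell_0(a_0)=\ell_0(z^2a_0)=0,\qquad\ell_0(za_0)=1 .
\]

Finally, let $\eta>0$ be small. All $O(\cdot)$ terms below refer to $\eta\to0$. They are uniform in time, in the disturbances and over $\Phi$.

\emph{Plants and initial states.} For $\varphi\in\Phi$ put
\begin{gather*}
\pi_\varphi=1-\eta^3\varphi(0)+\eta s(\varphi)z,\\
a=\pi_\varphi a_0+\eta^3\varphi,\qquad b=\pi_\varphi a_0\,[z\;\;z^2].
\end{gather*}
These are plants, and they depend affinely on $\varphi$, so they form a polytope $\Psi$. As $a=a_0+O(\eta)$, they are uniformly exponentially stable for small $\eta$. Let $\X_0=\{\eta\pi_\varphi:\varphi\in\Phi\}$.

\emph{Disturbances.} Let $\nu=1/(4n\|\Gamma\|_1)$ and $W=\eta^6(gg^\top+\nu^2I)$. Let $\D$ be any symmetric polytope with $\mathbb E_W\subseteq\D\subseteq2\mathbb E_W$. Then $\eta^3g\in\D$. Every $d\in\D$ has the form $2\eta^3(wg+\nu w')$ with $|w|\le1$ and $\|w'\|\le1$. Hence
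\begin{equation}\label{noise}
\big|[z^N](\Gamma\omega)\big|\le2\eta^3\big(\|\Gamma g\|_1+n\nu\|\Gamma\|_1\big)\le3\eta^3 .
\end{equation}

\emph{Constraints.} Let
\begin{gather*}
\ell(x)=\ell_0(x)-10\eta^{-2}\big(x(\alpha^{-1})-x(\alpha^{-2})\big),\\
\X=\{x:|Cx|\le2,\ |\ell(x)|\le1,\ \|x\|_\infty\le\eta^{-2}\},\\
\U=\{u:\|u\|_\infty\le\eta^{-2}\}.
\end{gather*}

\subsection{Approximate trajectories}

Define $v_0=\bar y_0=0$, $v_{t+1}=u^{(2)}_t$ and $\bar y_{t+1}=u^{(1)}_t+v_t$. Choosing $u_t$ is equivalent to choosing $(\bar y_{t+1},v_{t+1})$.

Consider a trajectory of $\M(\D)$ with $|\bar y_t|\le3$ and $|v_t|\le\eta^{-2}$ for all $t$. Its plant is given by some $\varphi\in\Phi$, and $x_0=\eta\pi_{\varphi'}+O(\eta^3)$ for some $\varphi'\in\Phi$. Write $s=s(\varphi)$ and $s'=s(\varphi')$.

The polynomials $\bar x_t=\pi_\varphi a_0(\bar y_t+zv_t)$ satisfy
\[
z\bar x_{t+1}=\bar x_t-\pi_\varphi a_0\bar y_t+bu_t .
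\]
This is \eqref{pex} up to a forcing term of size $O(\eta^3)$. By uniform stability $x_t=\bar x_t+O(\eta)$, and so
\begin{equation}\label{approx}
y_t=\bar y_t+O(\eta),\qquad\ell_0(x_t)=v_t+O(\eta).
\end{equation}
Evaluating \eqref{pex} at a root $\rho\in\{\alpha^{-1},\alpha^{-2}\}$ of $a_0$ gives $\rho\,x_{t+1}(\rho)=x_t(\rho)+O(\eta^3)$. Thus $x_t(\rho)=\rho^{-t}(\eta+\eta^2s'\rho)+O(\eta^3)$, and
\begin{equation}\label{ell}
\ell(x_t)=v_t-10\chi_t/\eta-10s'\chi_{t-1}+O(\eta).
\end{equation}
The controller therefore needs an estimate of $s'$, but only after time $N+1$.

\subsection{A safe controller for the exact model}

Apply $\bar y=y^\star$, and compute $r=a_0(y-\bar y)$ from the data. By \eqref{io},
\[
\pi_\varphi r=x_0+\omega-\eta^3\varphi y .
\]
Comparing coefficients gives $r_0=\eta+O(\eta^3)$, then $r_1=\eta^2(s'-s)+O(\eta^3)$, and then $r_t=O(\eta^3)$ for $t\ge2$. Since $\deg x_0<n$, it follows with \eqref{approx} that
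\[
r_t=[z^t](\omega-\eta^3\varphi y^\star)+O(\eta^4)\qquad\forall t\ge n .
\]
The number $[z^N](\Gamma r)$ involves only $r_n,\dots,r_N$. By \eqref{test} and \eqref{noise}, the estimate
\[
\hat s=\frac{r_1}{\eta^2}-\frac{[z^N](\Gamma r)}{20\eta^3},
\]
projected onto $[0,1]$, satisfies $|\hat s-s'|\le\frac{3.5}{20}+O(\eta)\le\frac15$.

Choose $v_t=10\chi_t/\eta$ for $t\le N+1$, and $v_t=10\chi_t/\eta+10\hat s\chi_{t-1}$ afterwards. In both cases \eqref{ell} gives $|\ell(x_t)|\le\frac12+O(\eta)$. Also $|y_t|\le1+O(\eta)$, and $x_t$ and $u_t$ are $O(1/\eta)$. For small $\eta$ all constraints hold, so $\gamma^*\ge1$.

\subsection{No safe controller for the observer model}

Let $F$ be admissible and $\gamma=240/(n-1)^2$. Suppose that a controller is safe for $\M_F(\gamma\D)$.

Run it on the plant $\varphi=0$ with $\hat x_0=\eta$ and $\tilde x_t\equiv0$. The result is a disturbance-free trajectory $x^0_t$ of \eqref{pex}, with $\deg x^0_t\le3$. Safety gives $|y_t|\le2$ and $|v_t|\le\eta^{-2}$. As $a_0(y-\bar y)=\eta$, also $|\bar y_t|\le3$. Hence $x^0_t=a_0(\bar y_t+zv_t)+O(\eta)$, and \eqref{ell} holds with $s'=0$.

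Now take $\varphi=20f/\Lambda(f)$. It lies in $\Phi$ by Lemma~\ref{lem:prod}, and $s(\varphi)=1$. Put
\[
\hat x_t=\pi_\varphi x_t^0,\qquad e_t=\eta^3\varphi(0)y_t .
\]
Then $\hat x_0\in\X_0$, $\hat x_t(0)+e_t=y_t$ and $fe_t=\eta^3\varphi y_t$. Multiplying the recursion for $x^0_t$ by $\pi_\varphi$ shows that \eqref{pobs} holds for the plant $\varphi$, with the same inputs and outputs. By Lemma~\ref{lem:prod},
\[
|e_t|\le40\eta^3/\Lambda(f)\le\gamma\eta^3\|g/f\|_1=\gamma\sum_{k\ge0}|CF^k\eta^3g| .
\]
Since $\pm\eta^3g\in\D$, it follows that $e_t\in\gamma C\D_F$. So this is a second closed-loop trajectory of $\M_F(\gamma\D)$.

Replacing $\tilde x_t$ by zero at a single time $t$ does not change $\hat x_t$, so safety requires $\hat x_t\in\X$. The form of $x^0_t$ gives $\ell_0(\hat x_t)=v_t+O(\eta)$. At the roots of $a_0$ one has $\hat x_t(\rho)=\eta\rho^{-t}\pi_\varphi(\rho)$. Thus $\ell(\hat x_t)$ is given by \eqref{ell} with $s'=1$. At $t=t_*+1$,
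\[
\ell(x^0_t)-\ell(\hat x_t)=10\chi_{t_*}+O(\eta)>2
\]
once $\eta$ is below a threshold that does not depend on $F$. This contradicts $x^0_t,\hat x_t\in\X$. The models grow with $\gamma$, so $\gamma_F\le240/(n-1)^2$. \hfill$\square$

\section{Proof of Theorem \ref{th:known}}\label{app:known}

Extend a trajectory of $\M(\D)$ to negative times by \eqref{null}, with $u_s=0$ and $y_s=0$. Then, for all integers $t$,
\[
y_t=2y_{t-n}+\sum_{i=1}^n\big(u^{(i)}_{t-i}+d^{(i)}_{t-i}\big).
\]
Take $u^{(i)}_t=-2y_{t+i-n}/(n-1)$ for $i<n$, and $u^{(n)}_t=0$. This law is strictly causal and gives $y_t=\sum_id^{(i)}_{t-i}$. The outputs $y_{t-n+1},\dots,y_{t-1}$ involve disturbances from $2n-2$ times, and each component occurs at most once. Hence $\|u_t\|_1\le4$. Each state is a sum of at most $2n+1$ terms formed from past outputs, inputs and disturbances, so the states are uniformly bounded. The controller is therefore safe for a large box $\X$.

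Now suppose that a controller is safe for $\M_F(\gamma\D)$, and use \eqref{pobs} with $a=1-2z^n$. For $k<n$, entry $k+1$ of $CF^k$ equals $[z^k](z^k/f)=1$. So $e_t$ may be any sequence in $[-\gamma n,\gamma n]$.

The mean of $f$ over the $n$ roots of $a$ is $1+\frac12[z^n]f$, and $|[z^n]f|=|\det F|<1$. Hence some root $\rho$ has $|f(\rho)|\ge\frac12$, and $|\rho|<1$. Evaluate \eqref{pobs} at $\rho$, multiply by $\rho^t$ and sum. As $\hat x_0=0$ and $\hat x_t$ is bounded,
\[
|f(\rho)|\,\Big|\sum_t\rho^te_t\Big|=\Big|\sum_t\rho^tb(\rho)u_t\Big|\le4\sum_t|\rho|^t .
\]
Choose $e_t=\pm\gamma n$ with the signs of $\operatorname{Re}\rho^t$ or of $\operatorname{Im}\rho^t$, whichever sequence has the larger absolute sum. Then $|\sum_t\rho^te_t|\ge\frac12\gamma n\sum_t|\rho|^t$. It follows that $\gamma\le16/n$. \hfill$\square$

\end{document}
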